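# Exact transient guarantees at any size for ad hoc dc microgrids with RC load inputs and one cable type

Claude

*Autonomous unpublished manuscript*

**Abstract.** A microgrid assembled without a plan should also be able to grow without one. The transient guarantee of Cavanagh, Belk and Turitsyn caps the total line resistance and total load, and treats one switching event at a time. We replace these restrictions by a steady-state test at rated load, for networks of ideal equal-voltage sources, RL lines and constant power loads. Suppose all lines share a time constant $\tau=L/R$, and each load has a series resistor $r$ and an input capacitor $C$ with $rC\ge\tau$. Then, for any topology and size, a network started from rest survives every load signal within the ratings if and only if its power flow at rated load is solvable. Its voltages never leave their steady-state range, and the threshold $rC=\tau$ for this property is exact. The common time constant is essential: with two cable types, no load hardware with bounded storage and current and moderate losses can bound the voltages at every size. For identical RC loads on mixed cables, we determine the exact exponent with which the capacitance must grow with the number of loads. It is always below $0.074$.

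**Index Terms:** Monotone systems, network analysis and control, power systems, stability of nonlinear systems.

## I. Introduction

Low voltage dc microgrids allow a community to electrify itself one household at a time. In an *ad hoc* microgrid, users wire standard sources, loads and cables together as they see fit. Stability must therefore be built into the components. This is difficult because regulated converters draw constant power and can drive oscillations between line inductances and load capacitors.

Cavanagh, Belk and Turitsyn [1], building on [2], used a Brayton–Moser potential to size the load capacitors for an unknown topology. Their guarantee covers one load step, of limited size, from equilibrium. It also caps the sum of all line resistances and the sum of all loads. A growing network eventually exceeds these caps, even if every new household brings its own source.

Later work covers other parts of the problem. The decentralized certificates of [3], [4] hold at any size but concern small signals. The region of attraction in [5] is computed for a given network. Recent results on voltage containment [6] and safety [7] treat constant impedance and constant current loads, in [7] with resistive lines and finite-energy disturbances. The steady-state problem is well understood [8], [9]. To our knowledge, no earlier component rule turns steady-state feasibility into a transient guarantee for inductive networks of unlimited size.

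We give such a rule, which adds one resistor to each load, and determine its limits.

1. If all lines have time constant $\tau$ and every load has $r_kC_k\ge\tau$, the steady state at rated load bounds every transient from rest under arbitrary switching within the ratings (Theorem 1).
2. This fails for every smaller value of $rC$. Slightly below the threshold, and for any capacitance when $r=0$, some networks with acceptable steady states collapse (Theorem 2).
3. If two line time constants are allowed, no load hardware with bounded storage and current and moderate losses works at every size, even with central control (Theorem 3).
4. For $n$ identical RC loads and line time constants in a given interval, the capacitance needed for a fixed transient margin is $n^{\gamma/2+o(1)}$, with an explicit $\gamma$ (Theorem 4).

Several tools are borrowed. Factoring out a common line time constant is standard in Kron reduction [10]. Order-preserving dynamics are used for constant power equilibria in [9], and hidden orders for overdamped second order networks appear in [11]. Our counterexamples draw on string instability [12] and on the voltage gain of passive networks [13]. The upper bound in Theorem 4 combines the admittance rotation of [3] with the $\ell^q$ sector estimate of [14], whose use for complex coefficients is developed in [15].

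## II. Models and Notation

The network is a finite graph $(\mathcal V,\mathcal E)$ with incidence matrix $\nabla\in\mathbb R^{|\mathcal E|\times|\mathcal V|}$, bus voltages $u_b$ and line currents $i_\alpha$. Source buses are held at $V_0$, and every bus has a path to a source. Each of the $n$ loads is attached to a non-source bus $b(k)$, and we write $k\in b$ when $b(k)=b$. A bus may carry several loads. A non-source bus with no load is a *junction*.

Line $\alpha$ has resistance $R_\alpha>0$, inductance $L_\alpha>0$ and time constant $\tau_\alpha=L_\alpha/R_\alpha$. The time constant depends on the cable type but not on its length. If load $k$ draws the current $I_k$, then
$$L_\alpha\dot i_\alpha=-R_\alpha i_\alpha+(\nabla u)_\alpha,\qquad (\nabla^\top i)_b+\sum_{k\in b}I_k=0\tag{1}$$
for every line $\alpha$ and non-source bus $b$.

Load $k$ consists of a series resistor $r_k$ followed by a capacitor $C_k>0$ in parallel with a constant power converter:
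$$r_kI_k=u_{b(k)}-v_k,\qquad C_k\dot v_k=I_k-J_k,\qquad J_k=\frac{p_k(t)}{v_k}.\tag{2}$$
Setting all $r_k=0$ gives the model of [1]. A load signal is *admissible* if it is measurable and $0\le p_k(t)\le P_k$, where $P_k>0$ is the rating. There is no dwell time, and any number of loads may switch together. A solution continues until some $v_k$ reaches zero, which we call *collapse*. The network is *at rest* when all currents vanish and all voltages equal $V_0$.

Vector inequalities and quotients are entrywise, and $\|\cdot\|$ is the maximum norm or the matrix norm it induces. A matrix is *Metzler* if its off-diagonal entries are nonnegative. Let $Y(s)$ be the restriction of $\nabla^\top\mathrm{diag}\big(1/(R_\alpha+sL_\alpha)\big)\nabla$ to non-source buses. The grounded Laplacian $Y=Y(0)$ has a nonnegative inverse. Let $E_{bk}=1$ if $k\in b$ and $E_{bk}=0$ otherwise, and put
$$Z=E^\top Y^{-1}E,\qquad \mathsf R=Z+\mathrm{diag}(r_k).$$

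Equilibria for constant $p$ are the positive solutions of
$$v=\Phi(v):=V_0\mathbf 1-\mathsf R\,(p/v).\tag{3}$$
The map $\Phi$ preserves order. Its iterates from $V_0\mathbf 1$ decrease and stay above every positive $\underline v$ with $\underline v\le\Phi(\underline v)$. Thus a solvable power flow has a highest solution, which persists and does not decrease when $p$ is reduced. The same holds for the corresponding bus voltages. We call this solution the *operating point* for $p$. A star marks the operating point at rated load.

Fix $V_{\min}\in(V_0/2,V_0)$. A network is *adequate* if $v^*$ exists and $v^*\ge V_{\min}\mathbf 1$. Taking $\underline v=V_{\min}\mathbf 1$ shows that it is adequate whenever
$$\sum_{k'}\mathsf R_{kk'}P_{k'}\le V_{\min}(V_0-V_{\min})\quad\text{for all }k.\tag{4}$$
For identical loads with parameters $(P,r,C)$ we write
$$\theta=rC,\qquad R_*=V_{\min}(V_0-V_{\min})/P,$$
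and assume $r<R_*$, since otherwise no network is adequate. By (3), an adequate network of identical loads has $\|Z\|\le V_0^2/P$.

## III. The Two Bus System

The mechanism is visible with one source, one line and one load. The line equation reads $I+\tau\dot I=(V_0-u)/R$. Use the two voltages $(u,v)$ as the state and put $\rho=\tau/(rC)$. Then
$$\frac\tau r\dot u=\frac{V_0-u}{R}-(1-\rho)\frac{u-v}{r}-\rho\frac pv,\qquad C\dot v=\frac{u-v}{r}-\frac pv .$$
If $\rho\le1$, each derivative is nondecreasing in the other voltage and decreasing in $p$. A heavier load therefore produces lower voltages at all times, so a trajectory that starts above the rated operating point stays above it.

The line resistance does not appear in the condition $\rho\le1$. Without the resistor, overdamping the unloaded circuit requires $C\ge4\tau/R$, which no fixed capacitor achieves for all line lengths.

## IV. Generalization to Networks

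Throughout this section all lines have the same time constant $\tau$. We first rewrite the network as a positive system (Lemma 1) and deduce a comparison principle (Lemma 2). These give the transient guarantee (Theorem 1). We then convert large frequency responses into collapse (Lemma 3) and show that the design rule is necessary (Theorem 2).

Let $x$ collect the voltages $u_b$ of the buses that carry loads and all load voltages $v_k$. Let $d=V_0\mathbf 1-x$ be the voltage drops.

**Lemma 1.** *If $r_kC_k\ge\tau$ for all $k$, then*
$$\dot d=Ad+BJ,$$
*where $A$ is Metzler, $A\mathbf 1\le0$ and $B\ge0$. Each entry of $BJ$ is a convex combination of the numbers $J_k/C_k$. Each junction voltage is a fixed convex combination of $V_0$ and the entries of $x$.*

*Proof.* By (1), $i+\tau\dot i=\mathrm{diag}(1/R_\alpha)\nabla u$. Let $w$ be the vector of drops $V_0-u_b$ at non-source buses. Applying $\nabla^\top$ gives
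$$Yw=E(I+\tau\dot I).$$
The right side vanishes at junctions, so the last claim follows from the discrete maximum principle. Eliminating the junctions replaces $Y$ by a Schur complement $Y_{\rm red}$, which has nonpositive off-diagonal entries and nonnegative row sums [16].

Put $\rho_k=\tau/(r_kC_k)\in(0,1]$ and $c_b=\sum_{k\in b}\rho_kC_k$. From (2),
$$I_k=\frac{d_k-d_{b(k)}}{r_k},\qquad \tau\dot I_k=\rho_k(J_k-I_k)-\rho_kC_k\dot d_{b(k)}.$$
Substitution gives
$$\begin{aligned}c_b\dot d_b&=-\sum_{b'}(Y_{\rm red})_{bb'}d_{b'}+\sum_{k\in b}\Big[\frac{1-\rho_k}{r_k}(d_k-d_b)+\rho_kJ_k\Big],\\ C_k\dot d_k&=\frac{d_{b(k)}-d_k}{r_k}+J_k .\end{aligned}\tag{5}$$
The remaining claims can be read from (5). ∎

**Lemma 2.** *Assume $r_kC_k\ge\tau$ for all $k$. If two solutions have $0\le p(t)\le\tilde p(t)$ and $d(0)\le\tilde d(0)$, then $d(t)\le\tilde d(t)$ while both exist.*

*Proof.* Put $e=\tilde d-d$. Then
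$$\tilde J_k-J_k=\frac{\tilde p_k-p_k}{\tilde v_k}+g_ke_k,\qquad g_k=\frac{p_k}{v_k\tilde v_k}\ge0 .$$
Hence
$$\dot e=\tilde A(t)e+B\,\frac{\tilde p-p}{\tilde v},\qquad\text{where}\quad\tilde A(t)e=Ae+B(g_ke_k)_k .\tag{6}$$
The matrix $\tilde A(t)$ is Metzler and locally bounded, and the forcing is nonnegative. Such a system preserves $e\ge0$. ∎

**Theorem 1.** *Let all lines have time constant $\tau$, and let every load satisfy*
$$r_kC_k\ge\tau.\tag{7}$$

*(a) If the power flow at rated load is solvable, the box $\mathcal B=\{x^*\le x\le V_0\mathbf 1\}$ is invariant under every admissible signal. It contains the rest state and the operating point of every admissible constant load.*

*(b) If it is not solvable, switching all loads from rest to rated power causes collapse in finite time.*

*(c) If the network is adequate, any two solutions in $\mathcal B$ with the same admissible signal satisfy*
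$$\|x(t)-\tilde x(t)\|\le\frac{e^{-\nu t}}{\sigma}\|x(0)-\tilde x(0)\|,\qquad \sigma=\frac{2V_{\min}}{V_0}-1,\quad \nu=\sigma\min_k\frac{P_k}{C_kV_0^2}.$$
*In particular, the network converges to its operating point once switching stops.*

*Proof.* (a) Apply Lemma 2 twice, comparing with the rest solution for $p=0$ and with the constant solution $x^*$ at rated load. The operating points lie in $\mathcal B$ by Section II.

(b) Lemma 2 gives $d(t')\ge0=d(0)$ for $t'\ge0$, and then $d(t+t')\ge d(t)$. So all entries of $x$ are nonincreasing. Suppose there is no collapse. Since $C_k\dot v_k\le V_0/r_k-P_k/v_k$, a voltage $v_k$ below $r_kP_k/V_0$ would reach zero in finite time. Thus each $v_k$ has a positive limit. Each $u_{b(k)}$ is also bounded below, because otherwise $\dot v_k\to-\infty$.

Hence $x$ converges, and its limit is an equilibrium of (5). There $I=J$, so the limit solves (3), a contradiction.

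(c) Put $\xi=d^*+\tfrac12\sigma V_0\mathbf 1$. Adequacy gives $0\le d^*\le(V_0-V_{\min})\mathbf 1$, so
$$\tfrac12\sigma V_0\mathbf 1\le\xi\le\tfrac12V_0\mathbf 1.$$
Inside $\mathcal B$ we have $g_k\le J_k^*/V_{\min}$, and therefore $g_k\xi_k\le J_k^*/(1+\sigma)$. Using $Ad^*=-BJ^*$ and Lemma 1,
$$\tilde A(t)\xi\le-\frac{\sigma}{1+\sigma}BJ^*\le-\frac\sigma2\min_k\frac{P_k}{C_kV_0}\,\mathbf 1\le-\nu\xi .$$
The forcing in (6) is now zero. The two vectors
$$z_\pm(t)=\frac{2\|e(0)\|}{\sigma V_0}\exp(-\nu t)\,\xi\pm e(t)$$
start nonnegative and satisfy $\dot z_\pm\ge\tilde Az_\pm$. They remain nonnegative, which gives the bound. Convergence of the line currents follows from (1). ∎

Neither the size nor the topology of the network enters (7), $\sigma$ or $\nu$.

**Remark 1 (other devices).** Let $J_k=f_k(t,v_k)$, with $f_k$ locally Lipschitz in $v_k$, uniformly in $t$, and of slope at most $\bar g_k\ge0$. The only off-diagonal entry of $\tilde A$ that depends on $f_k$ is at least $[(1-\rho_k)/r_k-\rho_k\bar g_k]/c_b$. So Lemma 2 holds, with $f\le\tilde f$ in place of $p\le\tilde p$, whenever $C_k\ge\tau(1/r_k+\bar g_k)$. This includes resistive loads and current-limited droop sources.

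**Remark 2 (secondary control).** If $r_kC_k=\tau$ for every unit, the first line of (5) is exactly the model of a network with *no line inductance* and with the capacitors placed directly on the buses. Controllers that set the currents $J_k$ from bus voltages and controller states therefore behave as they do on resistive lines, at any gain. The variables $v$ and $i$ follow through stable first order lags. For this hardware, the question in [1] about secondary control under inductive delays reduces to the resistive case studied in [17].

We turn to necessity, and take the loads to be identical. Regard $J$ as an input. Then (1)–(2) is a linear circuit. It is exponentially stable, because it dissipates energy along every unforced solution other than rest. Let $h(t)$ be its impulse response from $J$ to the load drops $V_0\mathbf 1-v$.

In the Laplace domain, (2) gives $d_k=(w_{b(k)}+rJ_k)/(1+\theta s)$ and $I_k=(J_k-sCw_{b(k)})/(1+\theta s)$, while (1) gives $Y(s)w=EI$. The transform of $h$ is therefore
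$$H(s)=\frac{r}{1+\theta s}\,\mathrm{Id}+\frac{M(y,s)}{(1+\theta s)^2},\tag{8}$$
where
$$y=\frac{sC}{1+\theta s},\qquad M(y,s)=E^\top\big(yEE^\top+Y(s)\big)^{-1}E .$$
Equation (8) and the next lemma do not need a common line time constant. We write $\mathrm j=\sqrt{-1}$.

**Lemma 3.** *If $\|H(\mathrm j\omega)\|\ge8V_0^2/P$ for some $\omega$, then some admissible signal drives the network from rest to collapse.*

*Proof.* Let $h^\pm$ be the entrywise positive and negative parts of $h$, and put $\Lambda=\max_k\sum_{k'}\int_0^\infty h^+_{kk'}$. Since $\int h=\mathsf R\ge0$, every row sum of $\int h^-$ is at most $\Lambda$. Hence $\|H(\mathrm j\omega)\|\le2\Lambda$, and $\Lambda\ge4V_0^2/P$.

Let row $k$ attain $\Lambda$, and put $J_0=3V_0/(2\Lambda)\le3P/(8V_0)$. Drive the linear circuit with $J_{k'}(t)=J_0$ when $h_{kk'}(t_0-t)>0$, and with $J_{k'}(t)=0$ otherwise. For large $t_0$ this gives $v_k(t_0)<0$, while every load voltage stays at most $5V_0/2$. Until the first load voltage vanishes, the powers $p_{k'}=J_{k'}v_{k'}$ lie in $[0,P]$ and produce the same trajectory in the nonlinear model. ∎

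**Theorem 2.** *Consider identical loads with $0\le r<R_*$ and lines with time constant $\tau$.*

*(a) If $rC<\tau(1-r/R_*)$, some adequate network can be driven from rest to collapse by an admissible signal. When $r=0$ this holds for every $C$.*

*(b) The load voltages stay in $[V_{\min},V_0]$ on every adequate network, for every admissible signal from rest, if and only if $rC\ge\tau$.*

*Proof.* (a) Put $T=R_*-r$ and $\chi=1/T+(1+\mathrm j\omega\tau)y$, with $y$ evaluated at $s=\mathrm j\omega$. Then
$$\operatorname{Re}\chi=\frac1T-\frac{\omega^2C(\tau-\theta)}{1+\omega^2\theta^2}.$$
The hypothesis is equivalent to $r\theta<T(\tau-\theta)$, so we can fix a large $\omega$ with $\operatorname{Re}\chi<0$. Choose $G>0$ with $|1+\chi/G|<1$. Then choose an integer $\mu$ with $\lambda:=|1+\chi/G|+2/\mu<1$.

Take a complete $\mu$-ary tree of depth $m$ whose lines have resistance $\mu/G$. Give every tree bus one load and its own line of resistance $T$ to a source. Then $\mathsf R\mathbf 1=R_*\mathbf 1$, so the network is adequate by (4).

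Let $w$ take the value $z_l$ at depth $l$, where $z_{-1}=z_0=1$ and
$$z_{l+1}=(1+\chi/G)z_l+(z_l-z_{l-1})/\mu .$$
Since $|z_{l+1}|\le\lambda\max(|z_l|,|z_{l-1}|)$, we have $z_l\to0$. The vector $(1+\mathrm j\omega\tau)\big(y\,\mathrm{Id}+Y(\mathrm j\omega)\big)w$ vanishes except at the leaves. There it equals $\chi z_m+(G/\mu)(z_m-z_{m-1})$, which tends to zero as $m\to\infty$. As $\|w\|\ge1$, it follows that $\|M(y,\mathrm j\omega)\|\to\infty$. By (8), Lemma 3 applies for large $m$.

(b) Sufficiency is Theorem 1, and part (a) covers $r=0$. Suppose $0<\theta<\tau$. Put two loads on one bus, fed by a line of small resistance $T$. This network is adequate, and (8) gives
$$H_{12}(s)=\frac{T(1+\tau s)}{(1+\theta s)\big(1+\theta s+2CTs(1+\tau s)\big)} .$$
As $T\to0$ the poles tend to $-1/\theta$ or $-\infty$. For small $T$ they all lie to the left of $-1/\tau$, so
$$\int_0^\infty h_{12}(t)e^{t/\tau}dt=H_{12}(-1/\tau)=0 .$$
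Thus $h_{12}$ takes negative values. Let load 1 be idle, and let load 2 draw a small current exactly when $h_{12}(t_0-t)<0$. This corresponds to an admissible signal, and it gives $v_1(t_0)>V_0$ for large $t_0$. ∎

## V. Networks with Mixed Cables

Now let $0<\tau_1<\tau_2$. We first build a passive amplifier from these two cable types (Lemma 4) and use it to rule out size-independent designs (Theorem 3). We then bound the gain of every network (Lemma 5) and obtain the capacitance growth law (Theorem 4). Physical units are fixed throughout. The letter $K$ denotes positive constants that do not depend on the network size or on $C$.

Fix $\omega>0$ and put
$$\beta=\tfrac12(\arctan\omega\tau_2-\arctan\omega\tau_1)\in(0,\pi/4).$$
At frequency $\omega$, lines of types 1 and 2 have admittances $g\zeta_0e^{\mathrm j\beta}$ and $g\zeta_0e^{-\mathrm j\beta}$, for a fixed $\zeta_0$ of modulus one. Any *weight* $g>0$ can be obtained by choosing the length, and then $g\le1/R\le Kg$.

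For a large integer $N$, set $\delta=2\pi/N$ and $\mu=1+2\delta/\sin\beta$. The network $\mathcal N_m$ has buses $(l,a)$, with levels $0\le l\le m$ and $a\in\mathbb Z/N\mathbb Z$, connected as follows.

- For $l<m$, bus $(l,a)$ is joined to $(l+1,a-1)$ by a type 1 line and to $(l+1,a+1)$ by a type 2 line. Both have weight $m\mu^l$. These lines form the *ladder*.
- Each bus at level $0$ carries one load. The buses at levels $1,\dots,m-1$ are junctions.
- Each bus at level $m$ carries $D=\lceil m^2\mu^m\rceil$ loads and is fed from a source by a type 1 line of resistance $1/(mD)$.

For numbers $f_a$, write $\langle f\rangle=N^{-1}\sum_af_ae^{-\mathrm j\delta a}$.

**Lemma 4.** *Let $0<\gamma'<\sin^2(\beta/2)$, and fix $N$ large enough. Then $\mathcal N_m$ has $\|Z\|\le K/m$. If $Y(\mathrm j\omega)w$ vanishes at all junctions, the numbers $z_l=\langle w_{l,\cdot}\rangle$ satisfy*
$$|z_l|\le K\mu^{-\gamma'l}\,(|z_0|+|z_1|).$$

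*Proof.* Let every load draw a unit direct current. By symmetry the drops are constant on each level. The drop across a source line is $(D+1)/(mD)$, and the drop between levels $l+1$ and $l$ is at most $1/(2m\mu^l)$. Summing these gives $\|Z\|\le K/m$.

For the second claim, adding the contributions of the two line types at level $0$ gives
$$\big\langle(Y(\mathrm j\omega)w)_{0,\cdot}\big\rangle=2m\zeta_0\big[z_0\cos\beta-z_1\cos(\beta-\delta)\big].\tag{9}$$
The same calculation at a junction level gives
$$\mu\cos(\beta-\delta)\,z_{l+1}-(1+\mu)\cos\beta\,z_l+\cos(\beta+\delta)\,z_{l-1}=0.\tag{10}$$
For small $\delta$ the characteristic roots are positive and distinct. The larger is
$$\frac{(1+\mu)\cos\beta+\sqrt{(\mu-1)^2\cos^2\beta+4\mu\sin^2\delta}}{2\mu\cos(\beta-\delta)} .$$
Since $2\delta=(\mu-1)\sin\beta$, the square root equals $\mu-1+O(\delta^2)$. The denominator equals $2\mu\cos\beta+(\mu-1)\sin^2\beta+O(\delta^2)$. The larger root is therefore
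$$1-(\mu-1)\sin^2(\beta/2)+O(\delta^2),$$
which is below $\mu^{-\gamma'}$ when $N$ is large. ∎

A tiny ripple at the heavily loaded level $m$ thus becomes a large one at level $0$. To show that no load design can prevent this, we replace (2) by conservation of energy alone:
$$\dot W_k=u_{b(k)}I_k-p_k(t)-p_k^{\rm loss}(t),\qquad p_k^{\rm loss}\ge0 .\tag{11}$$
Here $W_k$ is the energy stored in unit $k$, and $p_k$ is the power delivered to its user. The units may be nonlinear and active. They may communicate, and they may know all future demands.

**Theorem 3.** *Let $0<\tau_1<\tau_2$, and let $P,U,I_{\max},W_{\max},\varepsilon$ be any positive numbers. There exist a network of these two cable types with $\|Z\|\le\varepsilon$, and periodic demands $p_k(t)\in\{0,P\}$, for which no solution of (1) and (11) on $[0,\infty)$ satisfies*
$$|u_{b(k)}|\le U,\quad |I_k|\le I_{\max},\quad 0\le W_k\le W_{\max},\quad \limsup_{t\to\infty}\frac1t\int_0^tp_k^{\rm loss}\le\frac P4$$
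*for every $k$.*

*Proof.* Choose $\omega\le P/(20W_{\max})$, and take $\mathcal N_m$ from Lemma 4 for some $\gamma'>0$. For large $m$ it has $\|Z\|\le\varepsilon$. The loads at $(m,a)$ demand $P$ when $\cos(\omega t+\delta a)>0$ and zero otherwise. The loads at level $0$ demand nothing. Suppose a solution satisfies all four bounds.

The magnetic energy of the lines has derivative $-\sum R_\alpha i_\alpha^2+\sum_bu_b(\nabla^\top i)_b$. Junctions do not contribute to the last sum, so the line currents are bounded in time. The junction voltages are then bounded too, since differentiating the current law expresses them linearly in the line currents and the other bus voltages.

Choose a sequence of times tending to infinity along which the finitely many averages below converge. Write $\overline f$ for the time average of $f$, and $\hat f=\overline{f(t)e^{-\mathrm j\omega t}}$. If $f$ is bounded and absolutely continuous, the coefficient of $\dot f$ is $\mathrm j\omega\hat f$. Let $i_a$ be the current that the source delivers to bus $(m,a)$. We estimate $\langle\hat i\rangle$ in two ways.

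*Upper bound.* By (1), the vector $w=-\hat u$ satisfies $Y(\mathrm j\omega)w=E\hat I$. We have $|z_0|\le U$, and (9) with $|I_k|\le I_{\max}$ gives $|z_1|\le K$. Lemma 4 now yields
$$|\langle\hat i\rangle|\le mD|z_m|\le KmD\mu^{-\gamma'm}.\tag{12}$$

*Lower bound.* Let $S(t)$ be the sum of $|i_\alpha|$ over the $2N$ ladder lines that touch level $m$, and put $X^2=\overline{S^2}$. These lines have total conductance at most $KD/m$. The mean dissipation in the ladder equals the mean power entering it at levels $0$ and $m$, which is at most $NUI_{\max}+UX$. By Cauchy–Schwarz,
$$X^2\le\frac{KD}{m}(NUI_{\max}+UX),$$
so $X\le KD/m$. Since $|i_a|\le DI_{\max}+S$, we also have $\overline{i_a^2}\le KD^2$.

The power balance for bus $(m,a)$ and its source line is
$$V_0i_a=\sum_{k\in(m,a)}\big(p_k+p_k^{\rm loss}+\dot W_k\big)+\frac1{mD}\Big(i_a^2+\frac{\tau_1}2\frac{d}{dt}i_a^2\Big)+Q_a ,$$
where $Q_a$ is the power sent into the ladder, so $|Q_a|\le US$. The last two terms have Fourier coefficients of modulus at most $KD/m$. Within the sum, $\hat p_k=(P/\pi)e^{\mathrm j\delta a}$. Each loss contributes at most $P/4$, and each storage term at most $\omega W_{\max}\le P/20$. Because $1/\pi-1/4-1/20>1/60$,
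$$V_0|\langle\hat i\rangle|\ge D\,(P/60-K/m).$$
This contradicts (12) for large $m$. ∎

**Remark 3.** A bound on losses is needed, since a unit could otherwise draw $P$ constantly and burn the excess. With one cable type, all four bounds can be met at every size. Take $V_{\min}=0.9V_0$, $r=R_*/2$ and $C=\tau/r$. On any network with $\|Z\|\le R_*/2$, Theorem 1 gives $r|I_k|\le0.1V_0$, so the loss $rI_k^2$ is at most $2P/9$.

The next lemma will show that no network amplifies with a larger exponent than $\mathcal N_m$.

**Lemma 5.** *Give the lines complex admittances $\kappa_\alpha/R_\alpha$, with $\kappa_\alpha\ne0$, and let $Y_\kappa$ be the resulting admittance matrix on non-source buses. Suppose $0<\eta<\psi<\pi/2$, and that some $\zeta$ of modulus one satisfies*
$$|\arg(\zeta\kappa_\alpha)|\le\psi-\eta\ \text{ for all }\alpha,\qquad \operatorname{Re}(\zeta y)\ge0 .$$
*Define $q$ by $1/q=\sin^2(\psi/2)$. Then $yEE^\top+Y_\kappa$ is invertible, and*
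$$\big\|E^\top(yEE^\top+Y_\kappa)^{-1}E\big\|\le\frac{n^{1/q}}{\operatorname{Re}(\zeta y)+c\min_\alpha|\kappa_\alpha|},\qquad c=\frac{4\sin\eta}{q^2\|Z\|}.$$

*Proof.* Let $F(z)=|z|^{q-2}z$. Its derivative as a map of $\mathbb R^2$ is symmetric, with eigenvalues $|z|^{q-2}$ and $(q-1)|z|^{q-2}$. It therefore turns any vector through an angle of at most $\arcsin(1-2/q)=\pi/2-\psi$.

Extend a vector $w$ by zero at the sources, and let $\varphi_b=|w_b|^{q/2}$. For a line $\alpha=(b,b')$ put
$$\Delta_\alpha=(w_b-w_{b'})\,\overline{(F(w_b)-F(w_{b'}))},$$
where the bar now denotes complex conjugation. Integrate the derivative of $F$ along the segment $z(t)$, $0\le t\le1$, from $w_{b'}$ to $w_b$. This gives $|\arg\Delta_\alpha|\le\pi/2-\psi$ and, with Cauchy–Schwarz,
$$\operatorname{Re}\Delta_\alpha\ge|w_b-w_{b'}|^2\int_0^1|z(t)|^{q-2}dt\ge\frac4{q^2}(\varphi_b-\varphi_{b'})^2 .$$
The number $\zeta\kappa_\alpha\Delta_\alpha$ has argument at most $\pi/2-\eta$ in modulus. Hence
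$$\operatorname{Re}\sum_\alpha\frac{\zeta\kappa_\alpha\Delta_\alpha}{R_\alpha}\ge\frac{4\sin\eta}{q^2}\min_\alpha|\kappa_\alpha|\;\varphi^\top Y\varphi .$$
Since $Z$ is symmetric, its spectral norm is at most $\|Z\|$. It follows that
$$\|Z\|\,\varphi^\top Y\varphi\ge\|E^\top\varphi\|_2^2=\|E^\top w\|_q^q .$$

Now suppose $(yEE^\top+Y_\kappa)w=Ef$. Multiply row $b$ by $\zeta\overline{F(w_b)}$, sum over $b$ and take real parts. If $f=0$, we obtain $\varphi^\top Y\varphi=0$, so $w=0$ and the matrix is invertible. In general, Hölder's inequality gives
$$\big(\operatorname{Re}(\zeta y)+c\min_\alpha|\kappa_\alpha|\big)\|E^\top w\|_q\le\|f\|_q\le n^{1/q}\|f\| .$$
The claim follows from $\|E^\top w\|\le\|E^\top w\|_q$. ∎

**Theorem 4.** *Fix $0<\tau_1<\tau_2$, a transient voltage limit $V_{\rm tr}\in(V_0/2,V_{\min})$, and identical loads with rating $P$ and $0<r<R_*$. Consider adequate networks with at most $n$ loads and all $\tau_\alpha\in[\tau_1,\tau_2]$. Put*
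$$\phi=\arcsin\frac{\tau_2-\tau_1}{\tau_2+\tau_1},\qquad\gamma=\sin^2\frac\phi4 .$$
*For every $\varepsilon>0$ the following hold.*

*(a) There is a constant $K_0$, independent of $n$ and of the network, such that $C\ge K_0n^{\gamma/2+\varepsilon}$ keeps every load voltage at or above $V_{\rm tr}$. This holds under every admissible signal, starting from the operating point of any admissible constant load. Once switching stops, the load voltages converge to the new operating point.*

*(b) For all large $n$ and every $C\le n^{\gamma/2-\varepsilon}$, some such network can be driven from rest to collapse by an admissible signal.*

*Proof.* Both claims become stronger as $\varepsilon$ decreases, so assume $\varepsilon<\gamma/2$. Then $\gamma+2\varepsilon<1/2$.

(a) Put $\Gamma=n^{\gamma/2+\varepsilon}$, and take $K_0$ large enough that $\theta\ge\tau_2$. We compare $h$ with the impulse response $h^0$ of the same network without inductance. Its transform $H^0$ is (8) with $M(y,0)$ in place of $M(y,s)$. In this proof $d$ denotes the load drops only. Without inductance they obey
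$$\theta\dot d=-d+E^\top(rY+EE^\top)^{-1}Ed+rJ.$$
The inverse here is nonnegative, so $h^0\ge0$. Also $\int h^0=\mathsf R$.

We work in the sector $\Sigma=\{s\ne0:|\arg s|\le\pi/2+\eta\}$, where $\eta\le\pi/6$ is small and depends only on $\varepsilon,\tau_1,\tau_2$. By conjugation it suffices to estimate for $\operatorname{Im}s\ge0$. For such $s$, $\arg(1+ts)$ is nondecreasing in $t>0$ and lies between $0$ and $\arg s$.

*Step 1: all frequencies.* The function $(1+\tau_2s)/(1+\tau_1s)$ maps the right half plane onto the disc with diameter $[1,\tau_2/\tau_1]$. Its argument there is at most $\phi$. By continuity on the Riemann sphere, its argument on $\Sigma$ is at most $\phi+o(1)$ as $\eta\to0$.

Let $\vartheta$ be the mean of $\arg(1+\tau_1s)$ and $\arg(1+\tau_2s)$. Put $\zeta=e^{\mathrm j(\vartheta-2\eta)}$ and $\kappa_\alpha=1/(1+\tau_\alpha s)$. Then
$$|\arg(\zeta\kappa_\alpha)|\le\phi/2+2\eta+o(1).$$
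Since $\theta\ge\tau_2$, we have $0\le\arg y\le\arg s-\vartheta$. Thus $\arg(\zeta y)\in[-2\eta,\pi/2-\eta]$, and $\operatorname{Re}(\zeta y)\ge|y|\sin\eta$.

The choice $1/q=\gamma+2\varepsilon$ corresponds to $\psi>\phi/2$, so Lemma 5 applies for small $\eta$. Its denominator is at least $1/K$, because $\|Z\|\le V_0^2/P$ and
$$r|y|+|\kappa_\alpha|\ge\frac{\theta|s|}{1+\theta|s|}+\frac1{1+\theta|s|}=1 .$$
Hence $\|M(y,s)\|\le K\Gamma^2$ on $\Sigma$.

*Step 2: low frequencies.* Hold $y=y(s)$ fixed, and let $\kappa_\alpha=1/(1+\tau_\alpha z)$ for complex $|z|\le s_0$. Take $\zeta=e^{-\mathrm j\eta}$ and $1/q=\gamma/2+\varepsilon$. If $\eta$ and $s_0$ are small, depending only on $\varepsilon,\tau_1,\tau_2$, Lemma 5 gives $\|M(y,z)\|\le K\Gamma$ on this disc. The Schwarz lemma in $z$, together with Step 1, gives for $s\in\Sigma$
$$\|M(y,s)-M(y,0)\|\le\begin{cases}K\Gamma|s|,&|s|\le s_0,\\K\Gamma^2,&|s|>s_0.\end{cases}$$

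*Step 3: the time domain.* The rational function $H-H^0$ has no poles in the closure of $\Sigma$ and is $O(|s|^{-2})$ at infinity. We may therefore invert the Laplace transform along $\partial\Sigma$. On these two rays, $|1+\theta s|\ge(1+\theta|s|)/2$ and $\int_0^\infty|e^{st}|\,dt=1/(|s|\sin\eta)$. Thus
$$\int_0^\infty\|h-h^0\|\,dt\le K\Gamma\int_0^{s_0}\frac{ds}{(1+\theta s)^2}+K\Gamma^2\int_{s_0}^\infty\frac{ds}{\theta^2s^3}\le K\Big(\frac\Gamma\theta+\frac{\Gamma^2}{\theta^2}\Big).$$
Put $\lambda=2(V_{\min}-V_{\rm tr})/V_0$. By enlarging $K_0$ we ensure that
$$\Delta:=\frac{2P}{V_0}\int_0^\infty\|h-h^0\|\,dt<\lambda\Big(V_{\min}-\frac{V_0}2\Big).$$
In particular, $\Delta<V_{\min}-V_{\rm tr}$.

*Step 4: constant power loads.* Extend $J$ to negative times by its initial equilibrium value, so that $d=h*J$. Let
$$\xi=(1+\lambda)d^*+\lambda(V_{\min}-V_0/2)\mathbf 1\le d^*+\tfrac12\lambda V_0\mathbf 1 .$$
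Initially $d<\xi$. As long as $d\le\xi$, we have $v_k\ge v_k^*-\lambda V_0/2\ge V_{\rm tr}>V_0/2$. This implies $v_k^*/v_k\le1+\lambda$, so $0\le J\le(1+\lambda)J^*$ and $\|J\|\le2P/V_0$. Consequently
$$d=h^0*J+(h-h^0)*J\le(1+\lambda)d^*+\Delta\mathbf 1<\xi .$$
By continuity, the bound holds for all time.

Finally, suppose the loads are eventually constant, with operating point $\tilde v\ge v^*$ and currents $\tilde J$. Then eventually $|J_k-\tilde J_k|\le J_k^*|v_k-\tilde v_k|/V_{\rm tr}$. Put $\Omega=\limsup_{t\to\infty}\|v-\tilde v\|$, which is finite. Splitting $h$ as above gives
$$\Omega\le\frac{V_0-V_{\min}+\Delta}{V_{\rm tr}}\,\Omega\le\frac{V_0-V_{\rm tr}}{V_{\rm tr}}\,\Omega .$$
Since $V_{\rm tr}>V_0/2$, this forces $\Omega=0$.

(b) Take $\omega=(\tau_1\tau_2)^{-1/2}$, for which $\beta=\phi/2$, and apply Lemma 4 with $\gamma'=\gamma-\varepsilon$. For large $m$, the network $\mathcal N_m$ is adequate by (4).

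Let $w_{l,a}=z_le^{\mathrm j\delta a}$ with $z_0=1$. Using (9), choose $z_1$ so that $(yEE^\top+Y(\mathrm j\omega))w$ vanishes at level $0$. Continue the sequence by (10), so that it also vanishes at the junctions. Since $|y|\le1/r$, we have $|z_1|\le K$ uniformly in $C$.

The remaining entries lie at level $m$. Dividing each equally among the $D$ loads at its bus writes the vector as $Ef$, where
$$\|f\|\le Km\,(|z_m|+|z_{m-1}|)\le Km\mu^{-\gamma'm}.$$
Since $\|E^\top w\|\ge1$, we obtain $\|M(y,\mathrm j\omega)\|\ge\mu^{\gamma'm}/(Km)$.

The network has $N(D+1)=\mu^{m(1+o(1))}$ loads. Take the largest $m$ for which this number is at most $n$. Then (8) gives, uniformly for $C\le n^{\gamma/2-\varepsilon}$,
$$\|H(\mathrm j\omega)\|\ge\frac{n^{\gamma-\varepsilon-o(1)}}{1+\omega^2r^2C^2}-r\ge n^{\varepsilon-o(1)} .$$
Lemma 3 completes the proof. ∎

## VI. Discussion

As an example, take $V_0=48$ V, $V_{\min}=43.2$ V, $P=200$ W, $\tau=100\ \mu$s and $r=0.1\ \Omega$. The resistor dissipates about 1% of the rated power in steady state. By Theorem 1, $C=1$ mF protects every adequate network of this cable type. By Theorem 2, $C=0.9$ mF allows some adequate network to collapse. For comparison, the small-signal bound $\tau P/V_{\min}^2$ of [1] is about $11\ \mu$F. Unlimited growth and arbitrary switching thus have a real cost, but it is a fixed cost per household.

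Mixing cables makes this cost unbounded, although it grows slowly. The exponent $\gamma/2$ is about $0.0085$ when $\tau_2=3\tau_1$, and it is always less than $(2-\sqrt2)/8<0.074$. The counterexamples use very large networks and coordinated loads, so they limit what can be guaranteed and do not describe typical operation. We have not optimized the constant $K_0$.

Our guarantees refer to the steady state with every load at its rating. The setting of [1] instead caps the instantaneous total load. A single load step $p^-\to p^+$ in that setting is covered by Theorem 1(a) with ratings $\max(p^-,p^+)$, since the proof of that part permits zero ratings. Repeated switching under only an instantaneous cap is not covered. As in [1], the capacitance of the cables is neglected.

## VII. Design Procedure and Open Directions

Theorem 1 leads to the following procedure.

1. Standardize one cable type, with time constant $\tau$. Where more capacity is needed, use separate parallel runs.
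2. Choose each $r_k$ according to the acceptable loss, and install $C_k\ge\tau/r_k$.
3. After building or extending the network, run all loads at rated power and check that each steady load voltage is at least $V_{\min}$.

The last step needs only a voltmeter in each household, with no record of the topology or the line lengths. Within the model, a network that passes it stays between $V_{\min}$ and $V_0$ under all later switching within the ratings.

Two questions remain. One is the least storage that arbitrary hardware needs on mixed cables, which Theorem 3 shows to be unbounded. The other is the largest instantaneous load cap that remains safe under repeated switching when the ratings are oversubscribed.
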